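\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Determinant Bounds for $k$-Locally Positive Semidefinite Matrices:\\
Sharp Asymptotics for Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric matrix is $k$-locally positive semidefinite if all of its
$k\times k$ principal submatrices are positive semidefinite. Let $H(n,k)$ be the
least constant such that $\det(A)\ge -H(n,k)\,a_{11}\cdots a_{nn}$ for every such
matrix of order $n$. Fallat, Mondal and Sendov computed $H(n,n-1)$. We determine
how far their inequality extends to smaller $k$. For every fixed $k\ge3$ we prove
that
\[
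H(n,k)^{1/n}=(1+o(1))\sqrt{\frac{n}{2\lfloor k^2/4\rfloor}}\qquad(n\to\infty).
\]
This rate is attained by a bipartite construction from Hadamard matrices, which
beats the equiangular construction for every $k\ge4$. The proof also gives, for
fixed $k\geq 3$, the asymptotic radius of the largest operator norm ball about the
identity that consists of matrices of factor width at most $k$. For all
$2\le k\le n-1$ we determine $H(n,k)^{1/n}$ up to an absolute constant factor.
\end{abstract}

\noindent AMS-MSC: 15A15, 15A18, 15B48, 05C35

\section{Introduction}

A large semidefinite program becomes cheaper if positive semidefiniteness (PSD) is
imposed only on small principal submatrices. Writing $\mathcal S^n$ for the real
symmetric matrices of order $n$, this replaces the PSD cone by
\[
S^+_{n,k}:=\{A\in\mathcal S^n\mid\text{every $k\times k$ principal submatrix of $A$ is PSD}\},
\]
the cone of $k$-locally PSD matrices. For fixed $k$ the number of constraints is
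polynomial in $n$. The dual cone consists of the matrices of \emph{factor width}
at most $k$, that is, the sums of matrices $xx^T$ in which each $x$ has at most
$k$ nonzero entries \cite{BCPT}.

The distance from $S^+_{n,k}$ to the PSD cone was studied in \cite{BDMS,SP}.
Blekherman, Dey, Shu and Sun \cite{BDSS} observed that the elementary symmetric
functions $e_1,\dots,e_k$ of the eigenvalues are nonnegative on $S^+_{n,k}$, and
deduced sharp bounds on the least eigenvalue. Johnston, Moein, Pereira and Plosker
\cite{JMPP} used the same inequalities to give spectral conditions for small
factor width. Acevedo, Blekherman, Debus, Lee and Riener described the spectra
for $(n,k)=(4,2)$ \cite{A1} and related extremal spectra for $k=2$ to equiangular
tight frames \cite{A2}.

Fallat, Mondal and Sendov \cite{FMS} measure the quality of the relaxation by the
determinant. For $2\le k\le n-1$, let $H(n,k)$ be the least constant for which the
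extended Hadamard inequality
\[
\det(A)\ge-H(n,k)\,a_{11}\cdots a_{nn}
\]
holds on $S^+_{n,k}$. Their main theorem states that
\[
H(n,n-1)=\frac1{n-2}\left(\frac{n-1}{n-2}\right)^{n-1}.
\]
At that level there is at most one negative eigenvalue. We ask what the best
inequality is at the lower levels, where there can be many. Our main result
answers this asymptotically at each fixed level $k\geq3$. Throughout,
$q_k:=\lfloor k^2/4\rfloor$.

\begin{thm}[Extended Hadamard's inequality for fixed $k$]\label{main}
Fix $k\ge3$. Then, as $n\to\infty$,
\[
H(n,k)^{1/n}=(1+o(1))\sqrt{\frac n{2q_k}}.
\]
\end{thm}

We prove the upper bound for the trace norm, which has the following dual
consequence.

\begin{thm}[Spectral condition for factor width $k$]\label{width}
Fix $k\ge3$. Let $r(n,k)$ be the largest $r$ such that every matrix in
$\mathcal S^n$ with spectrum in $[1-r,1+r]$ has factor width at most $k$. Then
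$r(n,k)=(1+o(1))\sqrt{2q_k/n}$ as $n\to\infty$.
\end{thm}

When $k$ may grow with $n$, we determine the order of magnitude, though not the
leading constant. Put
\begin{equation}\label{Phi}
\ell:=\min\{k,\log(en/k)\},\qquad \Phi:=\sqrt{\frac n{k\ell}}.
\end{equation}

\begin{thm}[Extended Hadamard's inequality for arbitrary $k$]\label{order}
For all $2\le k\le n-1$,
\[
\tfrac1{64}\,\Phi\le H(n,k)^{1/n}\le19\,\Phi.
\]
\end{thm}

Thus the formula of Theorem~\ref{main} has the right order exactly when
$k=O(\log n)$. In Theorems~\ref{main} and~\ref{order} the upper bounds hold for
$|\det(A)|/(a_{11}\cdots a_{nn})$, whatever the sign of the determinant.

The argument of \cite{FMS} rests on the signs of elementary symmetric functions.
For $k$ small compared with $n$, this information cannot give a bound of smaller
order than $\sqrt{n/k}$; see Example~\ref{hyp}. We instead reduce
Theorem~\ref{main} to a Tur\'an-type problem with a local spectral constraint,
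which we solve exactly. Weighted Tur\'an problems with local constraints on sums
of weights are treated in \cite{FK}.

We consider only Hadamard's inequality, because the Fischer and Koteljanskii
extensions in \cite[Theorems 1.2 and 1.3]{FMS} fail as stated. For the matrix
$G(n,n-1)$ defined below, with $\alpha=\{1\}$ and $\beta=\alpha^c$, their left
sides are negative and their right sides are zero.

\section{Notation}

All matrices are real and logarithms are natural. We write $I$, $J$, $\mathbf 1$
and $\mathbf e_i$ for the identity matrix, the all-ones matrix, the all-ones
vector and the standard basis vectors. The operator norm is $\|\cdot\|$ and the
spectral radius is $\rho(\cdot)$. For $A\in\mathcal S^n$, put $|A|:=(A^2)^{1/2}$
and $\|A\|_*:=\tr|A|$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{amgm}
|\det(A)|\le(\|A\|_*/n)^n.
\end{equation}

The submatrix with rows $\alpha$ and columns $\beta$ is $A[\alpha,\beta]$. For a
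list of indices, \emph{with repetitions allowed}, $A\langle i_1,\dots,i_k\rangle$
is the $k\times k$ matrix $(a_{i_ri_s})$. It is PSD whenever $A\in S^+_{n,k}$.

If $A\in S^+_{n,k}$ and $k\ge2$, then $a_{ij}^2\le a_{ii}a_{jj}$, so a zero
diagonal entry forces a zero row. Diagonal congruence preserves $S^+_{n,k}$.
Hence it suffices to prove determinant bounds for matrices with unit diagonal.

Following \cite{BDSS}, let $G(n,k):=\frac k{k-1}I-\frac1{k-1}J$. This matrix has
unit diagonal, lies in $S^+_{n,k}$, and has singular $k\times k$ principal
submatrices. For $n>k$,
\begin{equation}\label{G}
-\det G(n,k)=\frac{n-k}{k-1}\left(\frac k{k-1}\right)^{n-1}\ge\frac1k.
\end{equation}

\section{Extended Hadamard's Inequality for Fixed $k$}

We start with the equiangular construction, the natural candidate for an extremal
matrix.

\begin{ex}
Let $C$ be a symmetric conference matrix of order $n$: it has zero diagonal,
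entries $\pm1$ elsewhere, and $C^2=(n-1)I$. Then $I+C/(k-1)\in S^+_{n,k}$ by
diagonal dominance, and its eigenvalues are $1\pm\sqrt{n-1}/(k-1)$. For fixed $k$,
the $n$th root of its absolute determinant is asymptotic to $\sqrt n/(k-1)$. For
$k=2$ this matches Hadamard's bound $n^{n/2}$ for matrices with entries in
$[-1,1]$. For $k=3$ it matches Theorem~\ref{main}. For $k\ge4$ it falls short,
since $(k-1)^2>2q_k$.
\end{ex}

The constant $2q_k$ comes from the next lemma. Its first step uses the
maximization over the simplex of Motzkin and Straus \cite{MS}, together with
Schoenberg's description of Euclidean distance matrices \cite{Sch}.

\begin{lem}\label{turan}
Let $k\ge3$, and let $D=(d_{ij})\in\mathcal S^N$ have nonnegative entries and zero
diagonal. If $\rho(D\langle i_1,\dots,i_k\rangle)\le1$ for every list
$i_1,\dots,i_k$, then
\[
\frac1{N^2}\sum_{i,j}d_{ij}^2\le\frac1{2q_k}.
\]
\end{lem}

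\begin{proof}
Write $q=q_k$. Let the probability vector $x$ maximize $\sum x_ix_jd_{ij}^2$, and
suppose that the maximum exceeds $1/(2q)$. Delete the indices with $x_i=0$, and
rescale $D$ so that the maximum equals $1/2$. The scaling factor is less than
$\sqrt q$, so now
\begin{equation}\label{strict}
\rho(D\langle i_1,\dots,i_k\rangle)<\sqrt q\quad\text{for every list.}
\end{equation}
We reach a contradiction in three steps.

\smallskip
{\it Step 1. The numbers $d_{ij}$ are distances.}
Since $x$ is an interior maximum, we have $\sum_jx_jd_{ij}^2=1/2$ for every $i$,
and $\sum y_iy_jd_{ij}^2\le0$ whenever $y\perp\mathbf 1$. The matrix
$(1-2d_{ij}^2)$ therefore annihilates $x$, and its quadratic form is nonnegative
on $\mathbf 1^\perp$. As $x\notin\mathbf 1^\perp$, it is PSD. So it is the Gram
matrix of unit vectors $z_i$, and $d_{ij}=\frac12\|z_i-z_j\|$. In particular the
triangle inequality holds, and
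\[
m:=\max_{i,j}d_{ij}\in[1/\sqrt2,\,1].
\]
Fix $u,v$ with $d_{uv}=m$, and put $g:=\sqrt{1-m^2}$. If $Y$ is a random index
with distribution $x$, then for every $i$,
\begin{equation}\label{mean}
\E\,d_{iY}^2=\frac12,\qquad \E\,d_{iY}\ge\frac1{2m}.
\end{equation}

{\it Step 2. Suppose $k\ge4$ and $m\le0.9$.}
Let $\eta_j:=d_{uj}+d_{vj}-m\ge0$. Then
\[
m^2+\eta_j^2-d_{uj}^2-d_{vj}^2=2(m-d_{uj})(m-d_{vj})\ge0,
\]
so \eqref{mean} gives $\E\,\eta_Y^2\ge g^2$. Choose $w$ with $\eta_w$ maximal.
Then $\eta_w\,\E\,\eta_Y\ge g^2$, and hence $\eta_w+\E\,\eta_Y\ge2g$.

Consider the list $u,v,w,Y_1,\dots,Y_{k-3}$, where the $Y_i$ are independent
copies of $Y$. The distances of the five pairs $uv$, $uw$, $vw$, $uY_1$, $vY_1$
have expected sum
\[
3m+\eta_w+\E\,\eta_Y\ge3m+2\sqrt{1-m^2}\ge\frac72.
\]
The last inequality holds at $m=1/\sqrt2$ and at $m=0.9$, and between them by
concavity. Every other pair contains some $Y_i$ that is independent of its
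partner, so its expected distance is at least $5/9$ by \eqref{mean}. Thus for
some list the $\binom k2$ distances have sum at least
\[
\frac72+\frac59\left(\binom k2-5\right)=\frac{k^2}4+\frac{(k-5)^2+1}{36}>\frac{k^2}4.
\]
For this list, the Rayleigh quotient at $\mathbf 1$ exceeds $k/2\ge\sqrt q$,
contrary to \eqref{strict}.

\smallskip
{\it Step 3. Suppose $k=3$ or $m\ge0.9$.}
By \eqref{mean}, some $w$ has $d_{uw}^2+d_{vw}^2\ge1$. By symmetry assume
$p:=d_{uw}\ge d_{vw}$, and put $r:=\sqrt{1-p^2}$. Then
\[
r\le d_{vw},\qquad g\le r\le1/\sqrt2\le p.
\]
Let $a=\lfloor k/2\rfloor$, $h=\lceil k/2\rceil$, $b=\lceil h/2\rceil$ and
$c=\lfloor h/2\rfloor$, so that $a+b+c=k$ and $q=ab+ac$. Take the list with $a$
copies of $u$, $b$ copies of $v$ and $c$ copies of $w$. Restrict its matrix to
vectors that are constant on these three groups, and decrease $d_{vw}$ to $r$.
Neither operation increases the spectral radius, so
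\[
M=\begin{pmatrix}
0&\sqrt{ab}\,m&\sqrt{ac}\,p\\
\sqrt{ab}\,m&0&\sqrt{bc}\,r\\
\sqrt{ac}\,p&\sqrt{bc}\,r&0
\end{pmatrix}
\]
has $\rho(M)<\sqrt q$. Expanding $\det(\sqrt q\,I-M)>0$ gives
\begin{equation}\label{three}
\frac{2abc}{\sqrt q}\,mpr<q-ab\,m^2-ac\,p^2-bc\,r^2=ab\,g^2+c(a-b)r^2.
\end{equation}
For $k=3$ this reads $\sqrt2\,mpr<g^2$, which is false because $\sqrt2\,m\ge1$
and $p\ge r\ge g$.

Now let $k\ge4$. Then $m\ge0.9$, so $g^2\le0.19$ and $g<0.44$. Put
$\gamma:=c/h\in[1/3,1/2]$. Divide \eqref{three} by $ab\gamma$, and use
$\sqrt q\le h$ and $1-b/a\le1-b/h=\gamma$. This yields
\[
2mpr<\frac{g^2}\gamma+\frac\gamma{1-\gamma}\,r^2
\le\max\left\{3g^2+\frac{r^2}2,\ 2g^2+r^2\right\},
\]
where the second inequality follows from convexity in $\gamma$. Hence the concave
function
\[
F(z):=2m\sqrt{z(1-z)}-\max\{3g^2+z/2,\ 2g^2+z\}
\]
is negative at $z=r^2\in[g^2,1/2]$. But
\[
F(g^2)=g\left(2m^2-\tfrac72g\right)\ge0,\qquad
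F(1/2)\ge0.9-\max\{0.82,\,0.88\}>0,
\]
a contradiction.
\end{proof}

We will apply the lemma in the following continuous form.

\begin{lem}\label{kernel}
Let $k\ge3$, and let $\sigma:[0,1]^2\to[0,1]$ be symmetric and measurable. For
$\omega\in[0,1]^k$, let $\Sigma(\omega)$ be the matrix with zero diagonal and
off-diagonal entries $\sigma(\omega_r,\omega_s)$. If $\rho(\Sigma(\omega))\le1$
for almost every $\omega$, then $\iint\sigma^2\le1/(2q_k)$.
\end{lem}

\begin{proof}
Divide $[0,1]$ into $N$ equal intervals $L_1,\dots,L_N$. Let $d_{ij}$ be the mean
of $\sigma$ on $L_i\times L_j$ for $i\ne j$, and let $d_{ii}=0$. Given a list
$i_1,\dots,i_k$, choose $\omega_r\in L_{i_r}$ uniformly and independently. Then
$\E\,\Sigma(\omega)$ has norm at most $1$ and dominates
$D\langle i_1,\dots,i_k\rangle$ entrywise. So Lemma~\ref{turan} applies to $D$.
The step functions defined by $D$ converge to $\sigma$ in $L^2$ as $N\to\infty$.
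\end{proof}

We also need the Aldous--Hoover theorem \cite[Theorem 7.22 and Lemma 7.35]{Kal}.
Let $(X_{rs})_{r\ne s\in\mathbb N}$ be a symmetric random array with entries in
$[-1,1]$. Suppose that its distribution is invariant under finite permutations of
$\mathbb N$, and that principal subarrays on disjoint index sets are independent.
The theorem says that the array has the same distribution as
\begin{equation}\label{AH}
X_{rs}=f(\omega_r,\omega_s,\omega_{\{r,s\}}),
\end{equation}
where $f:[0,1]^3\to[-1,1]$ is measurable and symmetric in its first two arguments,
and all the $\omega$'s are independent and uniform on $[0,1]$.

\begin{thm}\label{upper}
Fix $k\ge3$ and $\delta>0$. For all sufficiently large $n$, every
$A\in S^+_{n,k}$ satisfies
\[
\|A\|_*\le(1+\delta)\sqrt{\frac n{2q_k}}\,\tr(A),\qquad
|\det(A)|\le\left((1+\delta)\sqrt{\frac n{2q_k}}\right)^na_{11}\cdots a_{nn}.
\]
\end{thm}

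\begin{proof}
The second inequality follows from the first by scaling to unit diagonal and
using \eqref{amgm}. If the first fails for infinitely many $n$, then along a
sequence of such $n$ there are $A_n\in S^+_{n,k}$ with
\begin{equation}\label{bad}
\tr(A_n)=1,\qquad \frac{\|A_n\|_*^2}n>\frac{(1+\delta)^2}{2q_k}.
\end{equation}

{\it Step 1. Passing to a limit.}
For $A_n=(a_{ij})$, choose independent indices $i_1,i_2,\dots$, each equal to $i$
with probability $a_{ii}$, and set
\[
X^{(n)}_{rs}:=\frac{a_{i_ri_s}}{\sqrt{a_{i_ri_r}a_{i_si_s}}}.
\]
This array has unit diagonal and entries in $[-1,1]$, and its $k\times k$
principal submatrices are PSD. Since rows with zero diagonal entry vanish,
\begin{equation}\label{cycle}
\E\,X^{(n)}_{12}X^{(n)}_{23}\cdots X^{(n)}_{l1}=\tr(A_n^l)\qquad(l\ge2).
\end{equation}
By compactness, we may pass to a subsequence along which $X^{(n)}$ converges in
distribution to an array $X$. The $k\times k$ principal submatrices of $X$ are
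almost surely PSD with unit diagonal. Permutation invariance and independence of
disjoint principal subarrays also pass to the limit. So we may assume that $X$ is
given by \eqref{AH}. Define
\[
K(x,y):=\int_0^1f(x,y,z)\,dz,\qquad
V:=\iiint\bigl(f(x,y,z)-K(x,y)\bigr)^2\,dx\,dy\,dz.
\]

{\it Step 2. We show that $\limsup\|A_n\|_*^2/n\le V$.}
Let $\kappa_1,\kappa_2,\dots$ be the eigenvalues of the Hilbert--Schmidt operator
with kernel $K$, and let $\lambda_1,\dots,\lambda_n$ be those of $A_n$. We have
$\sum\kappa_i^2\le1$, and $\sum\lambda_i^2\le1$ by \eqref{cycle}. For $l\ge3$,
the factors of $X_{12}X_{23}\cdots X_{l1}$ are conditionally independent given
$\omega_1,\dots,\omega_l$. Hence \eqref{cycle} gives
\[
\sum_i\lambda_i^2\to V+\sum_i\kappa_i^2,\qquad
\sum_i\lambda_i^l\to\sum_i\kappa_i^l\quad(l\ge3).
\]
By the Weierstrass theorem, for every continuous $\varphi$ on $[-1,1]$,
\[
\sum_i\lambda_i^2\varphi(\lambda_i)\to V\varphi(0)+\sum_i\kappa_i^2\varphi(\kappa_i).
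\]
Take $0\le\varphi\le1$ equal to $1$ on $[-\varepsilon,\varepsilon]$ and to $0$
outside $[-2\varepsilon,2\varepsilon]$. The eigenvalues with
$|\lambda_i|>\varepsilon$ contribute at most $1/\varepsilon$ to $\|A_n\|_*$.
Applying the Cauchy--Schwarz inequality to the others,
\[
\|A_n\|_*\le\Bigl(n\sum_i\lambda_i^2\varphi(\lambda_i)\Bigr)^{1/2}+\frac1\varepsilon.
\]
Thus $\limsup\|A_n\|_*^2/n\le V+\sum_{|\kappa_i|\le2\varepsilon}\kappa_i^2$. Now
let $\varepsilon\to0$.

\smallskip
{\it Step 3. We show that $V\le1/(2q_k)$.}
Write the essential infimum and supremum of $f(x,y,\cdot)$ as
$\mu(x,y)-\sigma(x,y)$ and $\mu(x,y)+\sigma(x,y)$. The functions $\mu$ and
$\sigma$ are symmetric and measurable, and
\[
V\le\iiint(f-\mu)^2\le\iint\sigma^2.
\]
For almost every $\omega=(\omega_1,\dots,\omega_k)$, the conditional distribution
of $(X_{rs})_{r<s\le k}$ is a product measure under which $(X_{rs})_{r,s\le k}$
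is almost surely PSD. The PSD cone is closed, so every choice of entries from the
supports of the factors gives a PSD matrix. In particular, for each
$\xi\in\{\pm1\}^k$, the matrix with unit diagonal and off-diagonal entries
\[
\mu(\omega_r,\omega_s)-\xi_r\xi_s\,\sigma(\omega_r,\omega_s)
\]
is PSD. Conjugate it by $\operatorname{diag}(\xi)$ and average over $\xi$. The
terms containing $\mu$ cancel, and we find that $I-\Sigma(\omega)$ is PSD. Since
$\Sigma(\omega)$ has nonnegative entries, $\rho(\Sigma(\omega))\le1$.
Lemma~\ref{kernel} now gives $V\le1/(2q_k)$, which with Step 2 contradicts
\eqref{bad}.
\end{proof}

The next family of matrices supplies our lower bounds on $H(n,k)$.

\begin{ex}\label{family}
Let $h$ be even with $2h<n-k$, and let $B$ be an orthogonal matrix of order $h$.
Let $\lambda>0$ satisfy $\lambda\|B[\alpha,\beta]\|\le1$ whenever
$|\alpha|+|\beta|\le k$. Then
\[
A=\begin{pmatrix}I&\lambda B\\ \lambda B^T&I\end{pmatrix}\oplus G(n-2h,k)
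\]
has unit diagonal and lies in $S^+_{n,k}$. The first summand has eigenvalues
$1\pm\lambda$, each with multiplicity $h$. As $h$ is even, \eqref{G} gives
\begin{equation}\label{low}
H(n,k)\ge-\det(A)\ge\frac1k(\lambda^2-1)^h.
\end{equation}
\end{ex}

\begin{ex}[Sharpness of Theorem~\ref{upper}]\label{sharp}
Let $k\le\log n$. Paley's construction \cite{Pal} gives a Hadamard matrix of order
$p+1$ for every prime $p\equiv3\pmod4$. By the prime number theorem for arithmetic
progressions, with its classical error term, the interval $[x-x/\log^2x,\,x]$
contains such a prime for all large $x$. So there is a Hadamard matrix of even
order $h$ with
\[
k<n-2h=O(n/\log^2n).
\]
Let $B$ be this matrix divided by $\sqrt h$. If $|\alpha|+|\beta|\le k$, the
Frobenius norm of $B[\alpha,\beta]$ is $\sqrt{|\alpha||\beta|/h}\le\sqrt{q_k/h}$.
We may therefore take $\lambda^2=h/q_k$ in \eqref{low}. Since
$(n-2h)\log n=o(n)$,
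\[
H(n,k)^{1/n}\ge(-\det A)^{1/n}\ge k^{-1/n}\left(\frac h{q_k}-1\right)^{h/n}
=(1+o(1))\sqrt{\frac n{2q_k}}.
\]
Together with Theorem~\ref{upper}, this proves Theorem~\ref{main}.
\end{ex}

\subsection{A spectral condition for factor width $k$}

\begin{proof}[Proof of Theorem~\ref{width}]
The matrices of factor width at most $k$ form a closed convex cone with dual
$S^+_{n,k}$. This cone contains $I+E$ for all symmetric $E$ with $\|E\|\le r$ if
and only if
\[
\tr(A)-r\|A\|_*=\min_{\|E\|\le r}\tr\bigl(A(I+E)\bigr)\ge0
\quad\text{for all }A\in S^+_{n,k}.
\]
Thus $1/r(n,k)$ is the maximum of $\|A\|_*/\tr(A)$ over nonzero $A\in S^+_{n,k}$.
Theorem~\ref{upper} bounds this maximum from above. Example~\ref{sharp} and
\eqref{amgm} give the matching bound from below.
\end{proof}

\section{Extended Hadamard's Inequality for Arbitrary $k$}

The limiting argument above is not uniform in $k$. To obtain a uniform bound, we
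test $A$ on an explicit random sparse vector. One part of this vector is sampled
from a Riesz product determined by the other part. The sampling step is Maurey's
empirical method \cite{Pis}.

\begin{lem}\label{riesz}
Let $A\in S^+_{n,k}$ have unit diagonal, and put $\nu:=\|A\|_*/n$. For all
positive integers $s,t$ with $s+t=k$ and all $\varepsilon>0$,
\[
\frac{\nu^2}n\le\left(\frac{1+\varepsilon}t+\frac1n\right)
\left(\frac{1+\varepsilon}s+\frac{3^t\nu}{2\varepsilon n}\right).
\]
\end{lem}

\begin{proof}
{\it Step 1. The construction.}
Choose a symmetric orthogonal matrix $O$ with $AO=|A|$, and put
$W=(w_{ij}):=\sqrt n\,O$. Let
\[
c_j:=\frac1n\sum_i|w_{ij}|\le1,\qquad u_{ij}:=|w_{ij}|+1-c_j,\qquad
g_{jl}:=\frac1n\sum_iu_{ij}u_{il}.
\]
Then $u_{ij}\ge|w_{ij}|$, $\frac1n\sum_iu_{ij}=1$, and $g_{jj}=2-c_j^2\in[1,2]$.
Let $(i_r,\xi_r)$, $1\le r\le t$, be independent and uniform on
$\{1,\dots,n\}\times\{\pm1\}$. Define
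\[
x:=\frac1t\sum_{r=1}^t\xi_r\mathbf e_{i_r},\qquad
R_j^\pm:=\prod_{r=1}^t(u_{i_rj}\pm\xi_rw_{i_rj})\ge0,
\]
and define a vector $z$ and a scalar $Z$ by
\[
z_j:=\frac{R_j^+-R_j^-}{2n},\qquad Z:=\sum_j\frac{R_j^++R_j^-}{2n}.
\]

{\it Step 2. Moments.}
The factors of $R_j^\pm$ are independent with mean $1$, so $\E Z=1$ and
$\E\,x_iz_j=w_{ij}/n^2$. Consequently,
\begin{equation}\label{m1}
\E\,x^TAz=\tr(AW)/n^2=\nu/\sqrt n.
\end{equation}
For $r\ne r'$, the identity $WW^T=nI$ gives
\[
\E\bigl[Z\,\xi_r\xi_{r'}a_{i_ri_{r'}}\bigr]
=\frac1{n^3}\sum_{i,i',j}a_{ii'}w_{ij}w_{i'j}=\frac1n.
\]
Since $A$ has unit diagonal and $\E\,x^TAx=1/t$, it follows that
\begin{equation}\label{m2}
\E\bigl[(Z+\varepsilon)\,x^TAx\bigr]\le\frac{1+\varepsilon}t+\frac1n.
\end{equation}
Finally, $W^TW=nI$ gives
\[
\E\,z_jz_l=\frac{(g_{jl}+\delta_{jl})^t-(g_{jl}-\delta_{jl})^t}{2n^2},
\]
where $\delta_{jl}$ is the Kronecker symbol. So $\E\,zz^T$ is diagonal, with
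entries at most $3^t/(2n^2)$, and
\begin{equation}\label{m3}
\E\,z^T|A|z\le\frac{3^t\nu}{2n}.
\end{equation}

{\it Step 3. Sampling.}
Condition on all the $(i_r,\xi_r)$. Let $y$ be the average of $s$ independent
vectors, each equal to $\pm\mathbf e_j$ with probability
$R_j^\pm/(2n(Z+\varepsilon))$, and to $0$ with the remaining probability. The
conditional mean of $y$ is $\bar y=z/(Z+\varepsilon)$. The conditional mean of
$y^TAy$ is at most
\[
\frac1s+\Bigl(1-\frac1s\Bigr)\bar y^TA\bar y\le\frac1s+\bar y^T|A|\bar y.
\]
For each real $\theta$, the vector $x-\theta y$ has at most $k$ nonzero entries,
so $(x-\theta y)^TA(x-\theta y)\ge0$. Average over $y$ and multiply by
$Z+\varepsilon\ge\varepsilon$ to obtain
\[
0\le(Z+\varepsilon)\,x^TAx-2\theta\,x^TAz
+\theta^2\left(\frac{Z+\varepsilon}s+\frac{z^T|A|z}\varepsilon\right).
\]
Take expectations and insert \eqref{m1}--\eqref{m3}. The resulting quadratic in
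$\theta$ is nonnegative, so its discriminant is at most zero. This is the stated
inequality.
\end{proof}

\begin{thm}\label{uniform}
Let $2\le k\le n-1$ and $A\in S^+_{n,k}$. With $\Phi$ as in \eqref{Phi},
\[
|\det(A)|\le(19\,\Phi)^n\,a_{11}\cdots a_{nn}.
\]
\end{thm}

\begin{proof}
Assume that $A$ has unit diagonal. Apply Lemma~\ref{riesz} with $\varepsilon=1$
and $t=\lceil\ell/4\rceil$. Since $t\le\lceil k/4\rceil\le k/2$, we have
$s\ge k/2$. Using $1/n\le1/t$, we get
\[
\nu^2\le\frac{6n}{st}+\frac{3^{t+1}}{2t}\,\nu,\qquad\text{and so}\qquad
\nu\le\sqrt{\frac{6n}{st}}+\frac{3^{t+1}}{2t}.
\]
The first term is at most $\sqrt{48}\,\Phi<7\Phi$. The second is at most
$12\Phi$, because
\[
3^t\le3^{5/4}\,3^{(\ell-1)/4}\le4e^{(\ell-1)/2}\le4\sqrt{n/k}
=4\Phi\sqrt\ell\le8\Phi\sqrt t.
\]
Hence $\nu\le19\Phi$, and \eqref{amgm} completes the proof.
\end{proof}

For the matching examples we use the standard net argument for restricted
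isometries. Restricted isometries were first applied to locally PSD matrices in
\cite{BDMS}.

\begin{ex}[Sharpness of Theorem~\ref{uniform} up to the constant]
If $\Phi\le32$, then \eqref{G} gives $H(n,k)\ge1/k\ge2^{-n}\ge(\Phi/64)^n$.
Suppose that $\Phi>32$, so that $n>1024k$. Let $h$ be the largest even integer
with $2h<n-k$. Then $n-2h\le k+4\le3k$ and $h\ge n/4>k$. We claim that some
orthogonal matrix $B$ of order $h$ satisfies
\begin{equation}\label{rip}
\|B[\alpha,\beta]\|\le8\sqrt{k\ell/h}\le16/\Phi
\qquad\text{whenever }|\alpha|,|\beta|\le k.
\end{equation}

If $\ell=k$, take the discrete Hartley matrix, with entries
$h^{-1/2}\bigl(\cos\frac{2\pi ij}h+\sin\frac{2\pi ij}h\bigr)$. It is orthogonal,
and its $k\times k$ submatrices have Frobenius norm at most $k\sqrt{2/h}$.

If $\ell=\log(en/k)$, take $B$ uniformly at random from the orthogonal group. For
fixed unit vectors $x,y$, the spherical cap estimate \cite[Lemma 2.2]{Ball} gives
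$\mathbb P(x^TBy\ge\tau)\le e^{-h\tau^2/2}$. In the unit sphere of each
$k$-dimensional coordinate subspace, choose a $1/4$-net with at most $9^k$
points. There are at most $(9eh/k)^{2k}$ pairs of net points. Put
\[
\tau^2=\frac{5k\log(9eh/k)}h\le\frac{16k\ell}h.
\]
With positive probability, $x^TBy<\tau$ for all of these pairs. In that event
$\|B[\alpha,\beta]\|\le\tau+\frac12\|B[\alpha,\beta]\|$ whenever
$|\alpha|=|\beta|=k$, and \eqref{rip} follows.

Now use \eqref{low} with $\lambda=\Phi/16>2$. We have
$\lambda^2-1\ge\frac34\lambda^2$. Also $\lambda\le\sqrt{n/k}$ and $n/k>1024$, so
$\lambda^{3k/n}\le(n/k)^{3k/(2n)}<1.1$. Therefore
\[
H(n,k)^{1/n}\ge k^{-1/n}\,\frac{\sqrt3}2\,\lambda^{1-3k/n}
\ge\frac\lambda4=\frac\Phi{64}.
\]
Together with Theorem~\ref{uniform}, this proves Theorem~\ref{order}.
\end{ex}

The last example shows that the inequalities $e_1,\dots,e_k\ge0$ do not imply
Theorem~\ref{uniform}.

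\begin{ex}\label{hyp}
Let $n\ge8k$ be even and $\lambda^2=n/(4k)$. Consider the vector with $n/2$
entries $1+\lambda$ and $n/2$ entries $1-\lambda$, which has sum $n$. Its
elementary symmetric functions have generating function
$(1+2z-(\lambda^2-1)z^2)^{n/2}$. Differentiating gives
\[
(j+1)e_{j+1}=(n-2j)e_j-(\lambda^2-1)(n-j+1)e_{j-1}.
\]
Put $b_j=je_j/e_{j-1}$, so that $b_1=n$. If $j<k$ and $b_j\ge n/2$, then
\[
b_{j+1}\ge n-2k-2k(\lambda^2-1)=n/2.
\]
Hence $e_1,\dots,e_k>0$. Yet the geometric mean of the absolute values of the
entries is $\sqrt{n/(4k)-1}$, which has order $\Phi\sqrt\ell$.
\end{ex}

We leave open the leading constant when $k$ grows with $n$. For
$3\le k\le\frac12\log n$, it is determined within a factor $\sqrt2$. Indeed, apply
Lemma~\ref{riesz} with $t=\lfloor k/2\rfloor$ and $\varepsilon=n^{-0.1}$. Since
$3^t\le n^{0.28}$ and $\nu\le\sqrt n$, this gives $\nu^2\le(1+o(1))\,n/q_k$. With
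Example~\ref{sharp}, we obtain
\[
(1-o(1))\sqrt{\frac n{2q_k}}\le H(n,k)^{1/n}\le(1+o(1))\sqrt{\frac n{q_k}}
\]
uniformly in this range. We do not know whether the lower bound is asymptotically
exact for all $3\le k=o(\log n)$.

\end{document}
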